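# The Global Optimality of Value-Gradient Learning on One Non-Episodic Trajectory, and the Precision it Requires

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairbank and Alonso proved that learning the value-gradient along one greedy trajectory of an episodic problem makes that trajectory locally extremal. They left the undiscounted non-episodic case open. We determine what one trajectory can guarantee in this case, when the model and critic are analytic and the greedy policy leads to a goal state.

Suppose the derivatives of the value function up to order $k$ are learned to accuracy $\delta$, on $T$ steps of a generic trajectory in $n$ dimensions. Put $d=\min\{T^{1/n},(\log 1/\delta)^{1/(n+1)}\}$. We prove that the worst-case regret, over start states within distance $\tau$ of the training start state, is
$$\tau^{2k}e^{-\Theta(d)}+e^{-\Theta(d^{\,n+1})}.$$
Thus exact learning on one trajectory gives global optimality from every state. With inexact learning, value-gradients have a super-polynomial advantage over values on the trajectory itself, but no fixed number of derivatives improves the rate elsewhere. The lower bound holds with linear dynamics and strictly concave polynomial rewards. Further examples show that genericity and analyticity cannot be dropped, and give the exact smoothness at which one trajectory enforces the Riccati equation.

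## 1 Introduction

In reinforcement learning (RL) an agent often chooses its actions greedily with respect to a learned approximate value function, or *critic*. Value learning (VL) methods, such as TD($\lambda$) [1], train the critic's values. Value-gradient learning (VGL) methods, which descend from Werbos' Dual Heuristic Programming [2], train its gradient with respect to the state.

Fairbank and Alonso [3] gave a theoretical reason to prefer VGL. If the critic's gradients equal their targets along a single greedy trajectory, then that trajectory is locally extremal. The same is not true of values. Their proof works backwards from a terminal state, and they ask how to extend it to problems with neither termination nor discounting [3, Sections 3.1 and 5]. Such problems are common: a robot asked to balance approaches its goal for ever without arriving.

The absence of a terminal state removes the boundary condition of Pontryagin's principle, a difficulty known since Halkin [4]. But it also means that one trajectory places infinitely many conditions on the critic. So we may ask whether a trajectory can certify more than extremality, how accurately it must be learned to do so, and whether learning further derivatives would help. We know of no earlier bounds on these questions. The divergence examples of [5] concern a different issue, namely whether the weight update reaches its targets.

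The closest mathematical work is in system identification. Shumaylov et al. [6] study when one trajectory determines an analytic function. They note that a spiral converging to a point can do so, and they prove stability under noise for mixing systems. Boullé et al. [7] treat identification from one trajectory with a finite analytic dictionary. Coman and Poletsky [8] give sharp bounds for polynomials that are small on an arc of an exponential curve. The qualitative idea that an orbit can determine an analytic function is therefore not new, and our Lemma 3 isolates coefficients by a discrete form of the annihilating polynomials used in [8]. Our contribution is the matching bounds on regret, and in particular the examples that give the lower bounds.

In summary:

- On one generic infinite trajectory, meeting either the VGL or the VL objective exactly makes the greedy policy optimal from every state.
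- To guarantee regret $\varepsilon$ from the training start state, VGL needs $\Theta(\log 1/\varepsilon)$ digits of accuracy, while VL needs $\Theta(\log^{n+1}1/\varepsilon)$.
- To guarantee regret $\varepsilon$ from all states, both need $\Theta(\log^{n+1}1/\varepsilon)$ digits. So does learning any fixed number of derivatives.

Section 2 gives the definitions. Section 3 proves the upper bound, and Section 4 the matching lower bound. Section 5 shows that the hypotheses are needed, and Section 6 concludes.

## 2 Value-Gradient Learning without Termination

### 2.1 Preliminary Definitions

**State space and model functions.** The state space $S\subset\mathbb R^n$ and the action space $A$ are compact and convex, and contain the origin in their interiors. The model $f:S\times A\to S$ and the reward $r$ are real analytic near $S\times A$, except in Section 5. The origin is the *goal*: $f(0,0)=0$, and $r$ and its gradient vanish at $(0,0)$.

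**Total reward.** A trajectory is *proper* if its states tend to $0$. Its total reward $R$ is the upper limit of the partial sums of its rewards. $V^*(y)$ is the supremum of $R$ over proper trajectories from $y$. If $r<0$ away from $(0,0)$, then improper trajectories have $R=-\infty$ and nothing is lost by excluding them.

**Critic and greedy policy.** The critic $\widetilde V$ is analytic, and $\widetilde G=\nabla\widetilde V$. Both vanish at the goal. We suppress the weight vector. The greedy policy $\pi(x)$ maximises $\widetilde Q(x,a)=r(x,a)+\widetilde V(f(x,a))$. Its closed loop is $g(x)=f(x,\pi(x))$, its total reward is $V^\pi$, and its *regret* from $y$ is $V^*(y)-V^\pi(y)$.

**Regularity.** We assume throughout that the maximiser $\pi(x)$ is unique and interior, that $\partial^2\widetilde Q/\partial a^2$ is negative definite there, and that $\pi(0)=0$. We also assume that every greedy trajectory is proper, and that the eigenvalues of $Dg(0)$ lie in the open unit disc.

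Then $\pi$ is analytic, by the implicit function theorem. There are constants $\kappa>0$, $C_0$ and $L\in(0,1)$ such that
$$\Delta(x,a):=\widetilde Q(x,\pi(x))-\widetilde Q(x,a)\ge\kappa|f(x,a)-g(x)|^2,\qquad \|Dg^t(x)\|\le C_0L^t, \tag{1}$$
where $g^t$ is the $t$-th iterate. The first bound follows from Taylor's theorem near $a=\pi(x)$ and compactness elsewhere. For the second, $g$ contracts a neighbourhood of $0$ in a suitable norm, and by compactness all of $S$ enters that neighbourhood in a fixed number of steps.

**Bellman residual.** Define $\rho(x)=\widetilde Q(x,\pi(x))-\widetilde V(x)$. Then $\rho(0)=0$ and $\nabla\rho(0)=0$. The residual extends holomorphically to a connected open set $U\subset\mathbb C^n$ containing $S$, with $|\rho|\le B$ there for some $B$.

For any trajectory with states $y_t$ and actions $a_t$, the telescoping sum familiar from reward shaping [9] gives
$$\sum_{t<F}r(y_t,a_t)=\widetilde V(y_0)-\widetilde V(y_F)+\sum_{t<F}\big(\rho(y_t)-\Delta(y_t,a_t)\big). \tag{2}$$

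**Notation.** $x^{(i)}$ is the $i$-th component of $x$, and $e_i$ is the $i$-th unit vector. The letters $\alpha,\beta,\gamma$ denote multi-indices, and $|\alpha|$ is the degree. Positive constants $c$ and $C$ may change from line to line. They may depend on $k,S,g,x_0,\kappa,U,B$, but on nothing else.

### 2.2 Targets and Learning Errors

Let $x_t=g^t(x_0)$ be the training trajectory, and let $\lambda\in[0,1]$. On its first $T$ steps, the targets of [3] are
$$V'_t=r(x_t,\pi(x_t))+\lambda V'_{t+1}+(1-\lambda)\widetilde V_{t+1},$$
$$G'_t=\nabla\big[r(x,\pi(x))\big]_{x=x_t}+Dg(x_t)^{\mathsf T}\big(\lambda G'_{t+1}+(1-\lambda)\widetilde G_{t+1}\big),$$
where $\widetilde V_t=\widetilde V(x_t)$ and $\widetilde G_t=\widetilde G(x_t)$. We bootstrap at the cut, setting $V'_T=\widetilde V_T$ and $G'_T=\widetilde G_T$. For $T=\infty$ we take the limits of these targets.

The VL and VGL errors are given by
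$$E_0^2=\sum_{t<T}|V'_t-\widetilde V_t|^2,\qquad E_1^2=\sum_{t<T}|G'_t-\widetilde G_t|^2 .$$
Put $\Gamma_0=\{0\}$, and $\Gamma_k=\{\gamma:1\le|\gamma|\le k\}$ for $k\geq1$. For learning of order $k\ge2$ we use one-step targets, so that
$$E_k^2=\sum_{t<T}\sum_{\gamma\in\Gamma_k}|\partial^\gamma\rho(x_t)|^2 .$$

**Lemma 1.** *For every $k\ge0$ and every $\lambda$,*
$$c\Big(\sum_{t<T}\sum_{\gamma\in\Gamma_k}|\partial^\gamma\rho(x_t)|^2\Big)^{1/2}\le E_k\le C\sum_{t<T}(t+1)\sum_{\gamma\in\Gamma_k}|\partial^\gamma\rho(x_t)| .$$

**Proof.** Only $k=0,1$ need an argument. The definitions give
$$V'_t-\widetilde V_t=\rho(x_t)+\lambda(V'_{t+1}-\widetilde V_{t+1}),$$
$$G'_t-\widetilde G_t=\nabla\rho(x_t)+\lambda Dg(x_t)^{\mathsf T}(G'_{t+1}-\widetilde G_{t+1}).$$
The triangle inequality gives the left bound. For the right bound, unroll the recursions and use Eq. 1. The residual at time $t$ then appears in $t+1$ errors, with bounded coefficients. The unrolled sums converge when $T=\infty$, because $x_t\to0$ exponentially. ∎

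For $\delta\in(0,1)$, the length and accuracy of learning will enter our bounds through the single number
$$d=\min\big\{T^{1/n},\ (\log 1/\delta)^{1/(n+1)}\big\}. \tag{3}$$

### 2.3 Generic Trajectories

Let $\mu=(\mu_1,\dots,\mu_n)$ be the eigenvalues of $Dg(0)$. Let $\mu_-$ and $\mu_+$ be their least and greatest moduli, and put $\Lambda=\operatorname{diag}(\mu)$. We call $\mu$ *separated* if $\mu_->0$ and there is a $\sigma\in(0,1)$ such that, for all $D$,
$$|\mu^\alpha-\mu^\beta|\ge\sigma^D\quad\text{whenever }\alpha\ne\beta\text{ and }|\alpha|,|\beta|\le D. \tag{4}$$
For example, the reciprocals of distinct primes are separated, with $\sigma=\mu_-^2$.

Poincaré's linearisation theorem [10] applies to a holomorphic map fixing $0$ whose eigenvalues are distinct, satisfy $0<|\mu_i|<1$, and have no relation $\mu_i=\mu^\alpha$ with $|\alpha|\ge2$. It gives a local biholomorphism $\varphi$ with $\varphi(0)=0$ and $\varphi\circ g=\Lambda\varphi$. So if $\mu$ is separated, there is a vector $\xi$ with $\varphi(x_t)=\Lambda^t\xi$ for all large $t$.

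We call the trajectory *generic* if $\mu$ is separated and every component of $\xi$ is non-zero.

**Remark 1.** Both conditions hold almost everywhere. Restrict the moduli to a compact subinterval of $(0,1)$. For a pair $\alpha\neq\beta$ of degree at most $D$, the spectra with $|\mu^{\alpha-\beta}-1|<2^{-D}$ have measure $O(2^{-D})$, since $\log\mu^{\alpha-\beta}$ is a non-constant integer combination of log-moduli and arguments. There are polynomially many pairs, so the Borel–Cantelli lemma gives Eq. 4 almost surely.

Given separation, the zero set of each component of $\varphi$ is null. So are its preimages under $g$, since $\det Dg$ is analytic and not identically zero. Hence almost every $x_0$ is generic.

## 3 The Global Optimality of Learning on One Trajectory

We first bound regret by the residual, and then bound the residual by its behaviour on the trajectory.

**Lemma 2.** *Put $\kappa_1=\kappa(1-L)^2/C_0^2$. If $\|\nabla^2\rho\|\le\kappa_1$ on $S$, then*
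$$V^*(y)-V^\pi(y)\le\frac1{2\kappa_1}\sum_{t\ge0}|\nabla\rho(g^t(y))|^2 .$$

**Proof.** Let $(y_t,a_t)$ be a proper trajectory from $y$. Put $z_t=g^t(y)$ and $w_t=y_t-g(y_{t-1})$. Then
$$y_t-z_t=\sum_{j=1}^t\big(g^{t-j}(y_j)-g^{t-j}(g(y_{j-1}))\big),$$
so $|y_t-z_t|\le C_0\sum_{j=1}^t L^{t-j}|w_j|$. Young's convolution inequality and Eq. 1 give
$$\sum_{t<F}\Delta(y_t,a_t)\ge\kappa_1\sum_{t<F}|y_t-z_t|^2.$$
Apply Eq. 2 to both trajectories, and expand $\rho$ about $z_t$. Apart from a term tending to zero, the first trajectory's reward over $F$ steps exceeds the second's by at most
$$\sum_{t<F}\Big(|\nabla\rho(z_t)|\,|y_t-z_t|-\tfrac{\kappa_1}{2}|y_t-z_t|^2\Big).$$
Each term is at most $|\nabla\rho(z_t)|^2/(2\kappa_1)$. ∎

**Lemma 3.** *Let the trajectory be generic. Let $u$ be holomorphic on $U$, with $|u|\le B$, and suppose $|u(x_t)|\le\delta$ for $t<T$. If $d\ge C$, then:*

*(a) $u$ and its derivatives up to order $k+2$ have modulus at most $e^{-cd}$ on $S$.*

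*(b) If also $u(0)=0$, then $\sum_{t\ge T}|u(g^t(y))|^2\le e^{-cd^{n+1}}$ for every $y\in S$.*

**Proof.** Put $\psi(z)=\varphi^{-1}(\Lambda^{t_0}\operatorname{diag}(\xi)z)$. Fix $t_0$ so large that $\psi$ maps the closed polydisc of radius 4 into $U$, and that $x_{t_0+t}=\psi(\mu_1^t,\dots,\mu_n^t)$ for all $t\geq 0$. By genericity, $\psi$ is invertible near $0$.

Write $u\circ\psi=\sum u_\alpha z^\alpha$. Cauchy's estimate gives $|u_\alpha|\le B4^{-|\alpha|}$, so $\sum|u_\alpha|\le2^nB$. For any polynomial $p(\zeta)=\sum p_t\zeta^t$,
$$\sum_tp_t\,u(x_{t_0+t})=\sum_\beta u_\beta\,p(\mu^\beta). \tag{5}$$

Fix positive integers $K_1,K_2$ with $\mu_+^{K_1}\le\mu_-/2$ and $2^{K_2}\ge4\sigma^{-K_1}$. For an integer $m\ge1$, put $D=K_1m$ and $N=(D+1)^n$. Given $\alpha$ with $|\alpha|\le m$, take
$$p(\zeta)=\zeta^{K_2N}\prod_{|\beta|\le D,\ \beta\ne\alpha}(\zeta-\mu^\beta).$$
Its degree is less than $(K_2+1)N$, and $\sum|p_t|\le2^N$. By Eq. 4,
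$$|p(\mu^\alpha)|\ge\mu_-^{mK_2N}\sigma^{DN}.$$
For $|\beta|>D$ we have $|\mu^\beta|\le(\mu_-/2)^m$, and so
$$\frac{|p(\mu^\beta)|}{|p(\mu^\alpha)|}\le\big(2\cdot2^{-K_2m}\sigma^{-K_1m}\big)^N\le2^{-mN}.$$
Provided $t_0+(K_2+1)N\le T$, Eq. 5 therefore gives
$$|u_\alpha|\le\delta e^{Cm^{n+1}}+2^nB\,2^{-m^{n+1}}.$$
Choose $m=\lfloor c_1d\rfloor$ with $c_1$ a small constant. By Eq. 3 the proviso holds, and
$$|u_\alpha|\le C2^{-m^{n+1}}\qquad(|\alpha|\le m). \tag{6}$$

For (a), the remaining coefficients satisfy $\sum_{|\alpha|>m}|u_\alpha|\le2^{n-m}B$. Thus $|u|\le C2^{-m}$ on the fixed open set $W$ that is the image under $\psi$ of the unit polydisc. Let $Y\subset U$ be a compact neighbourhood of $S$. Hadamard's three-circles theorem, applied along chains of balls in $U$, gives a $\theta\in(0,1]$, depending only on $W,Y,U$, with
$$\sup_Y|u|\le B^{1-\theta}\big(\sup_W|u|\big)^\theta .$$
Cauchy's estimates now give (a).

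For (b), let $t\ge T$. Since $T\ge d^n$ is large, Eq. 1 shows that $g^t(y)=\psi(z)$ with $\max_i|z^{(i)}|\le L^{t/2}$. The constant coefficient of $u\circ\psi$ is zero, so Eq. 6 gives
$$|u(g^t(y))|\le C(m+1)^n2^{-m^{n+1}}L^{t/2}+2^nB\,L^{mt/2}.$$
Squaring and summing over $t\ge T\ge d^n$ proves (b). ∎

**Theorem 1.** *Let the training trajectory be generic, and fix $k\ge0$. If $E_k\le\delta$ and $d\ge C$, then for every $y\in S$,*
$$V^*(y)-V^\pi(y)\le|y-x_0|^{2k}e^{-cd}+e^{-cd^{n+1}},$$
*with the convention $0^0=1$.*

**Proof.** By Lemma 1, we may apply Lemma 3 to a constant multiple of $\rho$ if $k=0$. If $k\ge1$, we apply it to constant multiples of the functions $\partial_i\rho$, which are bounded on a fixed smaller neighbourhood of $S$. In both cases the derivatives of $\rho$ of orders $1$ to $k+2$ are at most $Ce^{-cd}$ on $S$. So Lemma 2 applies. Write $z_t=g^t(y)$.

If $k=0$, then $\nabla\rho(0)=0$ gives $|\nabla\rho(z_t)|\le Ce^{-cd}L^t$, and the result follows.

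If $k\ge1$, Lemma 3(b) bounds the terms with $t\ge T$. For $t<T$, Taylor's theorem about $x_t$ and Eq. 1 give
$$|\nabla\rho(z_t)|\le C\sum_{\gamma\in\Gamma_k}|\partial^\gamma\rho(x_t)|+Ce^{-cd}\big(L^t|y-x_0|\big)^k .$$
By Lemma 1, the squares sum to at most $C\delta^2+Ce^{-2cd}|y-x_0|^{2k}$. Finally $\delta\le e^{-d^{n+1}}$, and the constant factors are absorbed by reducing $c$. ∎

**Corollary 1.** *Suppose that $G'_t=\widetilde G_t$ at every step of one generic infinite trajectory, or that $V'_t=\widetilde V_t$ at every step. Then the greedy policy is optimal from every state.*

This follows by taking $T=\infty$ and letting $\delta\to0$. ∎

**Remark 2.** The direct analogue of the extremality theorem of [3] needs neither genericity nor analyticity. If the VGL objective is met, then $\nabla\rho(x_t)=0$ for all $t$. When $\rho$ is $C^2$, Eq. 2 shows that a proper trajectory from $x_0$ can gain at most $\frac12\sup\|\nabla^2\rho\|\sum|y_t-x_t|^2$. So there is no first-order improvement.

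### 3.1 Discussion

Corollary 1 assumes no concavity of the reward and involves no exploration. It also holds for VL, so with exact learning the episodic contrast between the two methods disappears.

The contrast returns in Theorem 1. At $y=x_0$ the first term vanishes for VGL but not for VL. The next section shows that this difference is real.

## 4 A Matching Lower Bound

**Test problems.** Let $\mu\in(0,1)^n$, $S=A=[-2,2]^n$ and $x_0=(1,\dots,1)$. For a function $\rho$ that vanishes with its gradient at $0$, define the problem $P(\rho)$ and its critic by
$$f(x,a)=a,\qquad\widetilde V(x)=-\tfrac12(1-\mu_+)|x|^2,$$
$$r(x,a)=-|a-\Lambda x|^2+\widetilde V(x)-\widetilde V(a)+\rho(x).$$
Then $\pi(x)=g(x)=\Lambda x$, $\kappa=1$, and the Bellman residual is $\rho$. The training trajectory is $x_t=(\mu_1^t,\dots,\mu_n^t)$, which is generic if $\mu$ is separated.

With $w=a-\Lambda x$, convexity gives $|a|^2\le\mu_+|x|^2+|w|^2/(1-\mu_+)$. Hence in $P(0)$,
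$$r\le-\tfrac12|w|^2-\tfrac12(1-\mu_+)^2|x|^2.$$
So $P(0)$ is a linear-quadratic regulator with negative definite reward.

We need a polynomial of degree $O(m)$ that vanishes at about $m^n$ trajectory points. Counting dimensions would supply one, but would not say where it is large. We need it to be large at the very start of the trajectory. We achieve this by interpolating on clusters of monomials that double in width.

**Lemma 4.** *Let $\mu\in(0,1)^n$ be separated, and let $m=2^J$. There is a real polynomial $q$ of degree at most $Cm$, whose coefficients have absolute sum at most $e^{Cm}$, such that*
$$q(x_1)=1,\qquad q(x_t)=0\quad(2\le t\le m^n).$$

**Proof.** Fix an integer $b$ so large that $H:=\mu_1^{-b/2}\mu_-^n\ge2\sigma^{-n2^n}$. For $0\le j\le J$, define level $j$ to be
$$I_j=\big\{\beta+b(m-2^j)e_1:\ \beta\in\{0,\dots,2^j-1\}^n\big\}.$$
If $\alpha\in I_j$ and $\alpha'\in I_i$ with $i<j$, then
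$$\mu^{\alpha-\alpha'}\ge\mu_1^{-b(2^j-2^i)}\mu_-^{n2^j}\ge H^{2^j}. \tag{7}$$
In particular the levels are disjoint. Their union $I$ has between $m^n$ and $2m^n$ elements.

The Lagrange weights for extrapolating from the nodes $\mu^\alpha$ to $0$ are
$$\ell_\alpha=\prod_{\alpha'\in I\setminus\{\alpha\}}\big(1-\mu^{\alpha-\alpha'}\big)^{-1}.$$
We claim they are bounded independently of $m$. Fix $\alpha\in I_j$, and group the factors $|1-\mu^{\alpha-\alpha'}|$ by the level of $\alpha'$.

- **The same level.** The common shift cancels, so Eq. 4 makes each factor at least $\sigma^{n2^j}$. There are fewer than $2^{jn}$ such factors, and none if $j=0$.
- **Lower levels.** By Eq. 7, each factor is at least $H^{2^j}-1\ge(H/2)^{2^j}\ge1$. If $j\ge1$, level $j-1$ alone supplies $2^{(j-1)n}$ of them. Together with the same-level factors, their product is at least $(\sigma^{n2^n}H/2)^{2^j2^{(j-1)n}}\ge1$.
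- **Higher levels.** By Eq. 7, their product is at least $\prod_{i\ge1}(1-2^{-2^i})^{2^{in}}$, which is a positive constant.

This proves the claim. Now put
$$q(x)=\sum_{\alpha\in I}\ell_\alpha\mu^{-\alpha}x^\alpha.$$
Then $q(x_t)=\sum\ell_\alpha(\mu^\alpha)^{t-1}$. By Lagrange's formula this is $1$ for $t=1$, and $0$ for $2\le t\le|I|$. The bounds on the degree and coefficients follow from $|\alpha|\le(b+n)m$. ∎

**Theorem 2.** *Fix a separated $\mu\in(0,1)^n$ and $k\ge0$. For all $T$ and $\delta$ with $d\ge C$, there is a polynomial $\rho$ such that the problems $P(\rho)$ and $P(-\rho)$ have the following properties.*

*(i) Both rewards are strictly concave, with maximum at $(0,0)$, and $|\rho|\le1$ on the complex polydisc of radius 3.*

*(ii) In both problems, $E_j\le\delta$ for every $j\le k$ and every $\lambda$.*

*(iii) For each $\tau\in[0,1]$ there is a start state $y$, with $|y-x_0|\le\tau$, from which the greedy policy has regret at least*
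$$\tau^{2k}e^{-Cd}+e^{-Cd^{n+1}}$$
*in both problems. Any sequence of actions from $y$ has at least this regret in one of the two problems.*

**Proof.** Let $m$ be a power of two in $[C_1d,2C_1d]$, where the constant $C_1\ge1$ is chosen below. With $q$ from Lemma 4, put
$$h(x)=\eta\,(x^{(1)})^m\Big[(x^{(1)}-1)(x^{(1)}-\mu_1)\,q(x)\Big]^{k+1},\qquad\rho(x)=h(x)-h(\Lambda x).$$
The degree of $h$ is at most $Cm$. By Lemma 4, we can take $\eta=e^{-C_2m}$ so that the coefficients of $h$ satisfy
$$\sum_\alpha|h_\alpha|4^{|\alpha|}\le e^{-m}. \tag{8}$$
The coefficients of $\rho$ are $(1-\mu^\alpha)h_\alpha$, so they satisfy the same bound.

*Part (i).* By Eq. 8, $h$, $\rho$ and their first two derivatives tend to zero uniformly on the polydisc of radius 3 as $m\to\infty$. So for large $d$ the reward stays strictly concave. Its value and gradient at $(0,0)$ are still zero.

*Part (ii).* All derivatives of $h$ of order at most $k$ vanish at $x_0,\dots,x_{m^n}$. Hence those of $\rho$ vanish at $x_t$ for $t<m^n$. Every monomial of $\rho$ has degree at least $m$. So for $|\gamma|\le k$ and large $m$,
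$$|\partial^\gamma\rho(x_t)|\le\sum_\alpha|h_\alpha|\,|\alpha|^k\mu_+^{t(m-k)}\le\mu_+^{tm/2}.$$
Lemma 1 gives
$$E_j\le C\sum_{m^n\le t<T}(t+1)\mu_+^{tm/2}\le e^{-c_2m^{n+1}},$$
where $c_2$ does not depend on $C_1$. If $d=T^{1/n}$, the sum is empty. Otherwise $\delta=e^{-d^{n+1}}$, and it suffices to choose $C_1$ with $c_2C_1^{n+1}\ge1$.

*Part (iii).* By Eq. 2, $V^\pi=\widetilde V\pm h$ in $P(\pm\rho)$. Suppose $t\ge1$ and $z=\Lambda^ty\in[0,1]^n$. Follow the greedy policy from $y$, except for moving to $z+we_1$ instead of $z$, where $|w|\leq 1$. By Eqs. 2 and 8, the total reward changes by
$$-w^2\pm\big(h(z+we_1)-h(z)\big)\ \ge\ \pm w\,\partial_1h(z)-2w^2 .$$
Taking $w=\pm\partial_1h(z)/4$ shows that, in both problems,
$$V^*(y)-V^\pi(y)\ge\tfrac18\big(\partial_1h(\Lambda^ty)\big)^2. \tag{9}$$
We use Eq. 9 twice, once for each term of the bound.

For the first term, write $h(x_1+se_1)=s^{k+1}v(s)$. Since $q(x_1)=1$,
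$$|v(0)|=\eta\mu_1^m(1-\mu_1)^{k+1}\ge e^{-C_3m}.$$
By Eq. 8 and the maximum principle, $|v|\le1$ for complex $|s|\le2$. Hence $|v'|\le1$ for $|s|\le1$. Take $s=\mu_1\tau e^{-C_3m}/4$ and $y=x_0+(s/\mu_1)e_1$. Then $|y-x_0|\le\tau$, and
$$|\partial_1h(\Lambda y)|=s^k\,\big|(k+1)v(s)+sv'(s)\big|\ge s^k\big(|v(0)|-2s\big)\ge\tau^ke^{-Cm}. \tag{10}$$
By Eq. 9, the regret from this $y$ is at least $\tau^{2k}e^{-Cd}$.

For the second term, let $u=\partial_1h$. Let $D\le Cm$ be its degree, and put $N=(D+1)^n$. Equation 10 with $\tau=1$ shows that $|u|\ge e^{-Cm}$ at a point of the unit cube. So some coefficient has $|u_\alpha|\ge e^{-Cm}$, after enlarging $C$. Put
$$p(\zeta)=\zeta\prod_{|\beta|\le D,\ \beta\ne\alpha}(\zeta-\mu^\beta).$$
As in Eq. 5, $\sum_{t\ge1}p_tu(x_t)=u_\alpha p(\mu^\alpha)$. Since $\sum|p_t|\le2^N$, some $t\ge1$ has
$$|u(x_t)|\ge2^{-N}|u_\alpha|\,\mu_-^D\sigma^{DN}\ge e^{-Cm^{n+1}}.$$
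By Eq. 9, the regret from $x_0$ is at least $e^{-Cd^{n+1}}$.

Choose whichever of these two start states gives the larger bound. Its regret is at least half the sum of the two bounds, and the half is absorbed by enlarging $C$.

Finally, take any sequence of actions from that state. It visits the same states in both problems. If it is improper, both total rewards are $-\infty$. If it is proper, both sums of rewards have limits, because the rewards are non-positive. By Eq. 2 these limits add up to at most $2\widetilde V(y)$, which is the sum of the two values of $V^\pi(y)$. So its two regrets add up to at least the sum of the two greedy regrets. ∎

**Remark 3.** The last clause of the theorem does not depend on how the actions are chosen. Suppose a method sees only the reward and its first $k$ derivatives, on $T$ steps of this trajectory, to accuracy $C\delta$. By (ii) and Lemma 1, it could be shown the data of $P(0)$ in either problem. So the lower bound applies to that method too.

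### 4.1 Discussion

The problems in Theorem 2 all share the same $S,g,x_0,\kappa,U$ and $B$. Theorem 1 therefore applies to them with fixed constants, and the two theorems match up to the constants in the exponents.

Write $\mathcal L=\log(1/\varepsilon)$. The following are necessary and sufficient to guarantee regret $\varepsilon$ as $\varepsilon\to0$.

| What is learned | Regret measured from | Steps $T$ | Digits $\log(1/\delta)$ |
|---|---|---|---|
| Values | $x_0$ | $\Theta(\mathcal L^{n})$ | $\Theta(\mathcal L^{n+1})$ |
| Value-gradients | $x_0$ | $\Theta(\mathcal L^{n/(n+1)})$ | $\Theta(\mathcal L)$ |
| Derivatives up to any fixed order | every state | $\Theta(\mathcal L^{n})$ | $\Theta(\mathcal L^{n+1})$ |

The first two rows give a precise form of the efficiency gain argued for in [3]. Regret is polynomially small in the VGL error, but is not bounded by any positive power of the VL error. The third row shows that this gain does not extend to the rest of state space.

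## 5 The Need for Genericity and Smoothness

If the hypotheses of Corollary 1 are dropped, even local optimality can fail. Let $p$ be a smooth function that vanishes at $0$ and at every $x_t$, with $\nabla p(x_1)\ne0$. In $P(Kp^2)$, both the VL and VGL objectives are met exactly. Adding $w$ to the first action, with all other actions fixed, changes the total reward by
$$Kp(x_1+w)^2-|w|^2-|\Lambda w|^2 .$$
For large $K$, this is positive for all small non-zero $w$ parallel to $\nabla p(x_1)$. There are three ways to obtain such a $p$.

- If $\mu^\alpha=\mu^\beta$ for some $\alpha\ne\beta$, take $p=x^\alpha-x^\beta$.
- If the start state is changed so that $x_0^{(i)}=0$, take $p=x^{(i)}$.
- If $C^\infty$ rewards are allowed, take $x^{(1)}-\mu_1$ times a bump function supported near $x_1$.

Finite smoothness can still be enough to enforce $\nabla^2\rho(0)=0$. This is the algebraic Riccati equation for the critic's curvature at the goal. The smoothness required is set by the ratio of decay rates
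$$\nu=\log\mu_-/\log\mu_+,$$
which also governs Sternberg's theorem on linearising smooth contractions [11]. For non-integer $s$, $C^s$ denotes the Hölder class.

We first extend the definition of genericity. Let $f,r,\widetilde V$ be $C^s$ with $s>1+\nu$. Then $\pi$ and $g$ are $C^{s-1}$, and so is $\nabla\rho=\nabla_x\widetilde Q(x,\pi(x))-\widetilde G(x)$. Choose a non-integer $s'\in(\nu,s-1)$, and choose $\theta$ with $\mu_+^{s'}<\theta<\mu_-$.

If $\mu$ is separated, Poincaré's theorem applied to the Taylor polynomial of $g$ gives a map $\varphi$ with $\varphi\circ g=\Lambda\varphi+O(|x|^{s'})$. Since $|x_t|^{s'}=O(\theta^t)$, the increments of $\mu_i^{-t}\varphi^{(i)}(x_t)$ are $O((\theta/|\mu_i|)^t)$. Summing them gives a vector $\xi$ with
$$\varphi(x_t)=\Lambda^t\xi+O(\theta^t). \tag{11}$$
As before, the trajectory is generic if no component of $\xi$ is zero.

**Theorem 3.** *If the model and critic are $C^s$ with $s>1+\nu$, then meeting the VGL objective on one generic infinite trajectory implies $\nabla^2\rho(0)=0$.*

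*This fails at $s=1+\nu$, for every $n\ge2$ and every separated $\mu\in(0,1)^n$. There is a $C^{1+\nu}$ test problem that meets both objectives exactly, but has $\nabla^2\rho(0)\ne0$ and regret at least $c|y|^2$ along a ray from the goal.*

**Proof.** Let $u$ be a component of $\nabla\rho$. By Taylor's theorem, $u(x)=p(\varphi(x))+O(|x|^{s'})$ for a polynomial $p(z)=\sum p_\alpha z^\alpha$. Since $u(x_t)=0$, Eq. 11 gives
$$\sum_\alpha p_\alpha\xi^\alpha(\mu^\alpha)^t=O(\theta^t).$$
The bases $\mu^\alpha$ are distinct, so a fixed linear combination of shifts in $t$ isolates any one term. Hence $p_\alpha=0$ whenever $|\mu^\alpha|>\theta$. This includes all the linear terms, so $\nabla u(0)=0$.

For the example, order the eigenvalues so that $\mu_1=\mu_+$ and $\mu_n=\mu_-$. Separation makes $\nu>1$ irrational. Let $\chi$ be smooth away from $0$ and homogeneous of degree zero, with $\chi=1$ where $x^{(1)}\ge|x|/\sqrt n$ and $\chi=0$ where $x^{(1)}\le|x|/(2\sqrt n)$. For a small fixed $\eta>0$, put
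$$\omega(x)=\chi(x)\,|x^{(1)}|^\nu,\qquad\rho(x)=\eta\,\big(x^{(n)}-\omega(x)\big)^2,$$
with $\omega(0)=0$. On the trajectory $\omega(x_t)=\mu_n^t$, so $\rho$ and $\nabla\rho$ vanish there.

The terms $x^{(n)}\omega$ and $\omega^2$ are smooth away from $0$, and homogeneous of the non-integer degrees $1+\nu$ and $2\nu$. They are therefore $C^{1+\nu}$, with zero Hessian at $0$. Hence $\nabla^2\rho(0)=2\eta\,e_ne_n^{\mathsf T}$.

On the $n$-th axis, $\rho=\eta(x^{(n)})^2$. From $y=\tau e_n$ with $0<\tau\le1$, add $we_n$ to the first action, where $w=\eta\mu_n\tau$, and then act greedily. The residual increases at every later state. By Eq. 2, the gain is at least $2\eta\mu_n\tau w-w^2=\eta^2\mu_n^2\tau^2$. ∎

## 6 Conclusions and Further Work

For undiscounted non-episodic problems with a goal state, we have shown that the single-trajectory theorem of [3] can be strengthened from local extremality to global optimality, given analytic data and a generic trajectory. We have found the length and accuracy that this requires, with matching lower bounds for values, value-gradients and every higher order.

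These results concern what the learning objective guarantees once it is nearly met. They do not show that a weight update will meet it, and in general it need not [5]. Our constants depend on the dimension and on the closed loop, and the lower bound uses polynomials whose degree grows with $d$. Better rates may hold for a fixed finite-dimensional family of problems and critics. It also remains to treat greedy policies that saturate or switch, and trajectories that do not approach a goal.
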